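# The Worst-Case Error of Multilinear PageRank and the Limits of Tensor–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gleich, Lim, and Yu proposed multilinear PageRank as a tractable substitute for higher-order PageRank. We determine its worst-case error, measured in total variation from the one-state marginal of higher-order PageRank, when the order and the parameter $\alpha$ are fixed and the number of states $n$ grows. For a second-order chain, every multilinear PageRank vector has error at most $\alpha^2/(1-\alpha+\alpha^2)$. With uniform teleportation this value is asymptotically attained, and no randomized adaptive algorithm that sees the tensor only through $o(n)$ tensor–vector products has asymptotically smaller worst-case error. In contrast, $O(n)$ products give any fixed accuracy. With teleportation to a single seed, multilinear PageRank is not optimal: the best error for $o(n)$ products is $\alpha^3/(1-\alpha+\alpha^3)$, and an ordinary PageRank vector achieves it. For chains of any order, we find the asymptotic worst-case error of multilinear PageRank for every teleportation vector, and the optimal error for uniform and single-seed teleportation.

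## 1. Introduction

A higher-order PageRank surfer follows a Markov chain with memory with probability $\alpha$, and otherwise jumps to a state drawn from a vector $\mathbf v$. If the chain is given by an order-$m$ tensor on $n$ states, its stationary distribution has $n^{m-1}$ entries. To avoid this cost, Gleich, Lim, and Yu [4] apply the rank-1 substitution of Li and Ng [6] and obtain the multilinear PageRank equation
$$\mathbf x=\alpha\,\mathbf P(\mathbf x,\dots,\mathbf x)+(1-\alpha)\mathbf v .$$
Their standing assumption is that products with $\mathbf P$ are cheap. When $\alpha<1/(m-1)$, they solve the equation to any fixed accuracy with a number of products independent of $n$.

The vector $\mathbf x$ stands in for the long-run distribution $\boldsymbol\mu$ of the true surfer's position. We ask how far apart these vectors can be, and whether a different use of the same products could get closer to $\boldsymbol\mu$.

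For second-order chains, it is shown in [4] that $\mathbf x=\boldsymbol\mu$ if the transitions ignore the older state. Wu and Chu [11] observed numerically that the rank-1 solution and the true marginal generally differ but are strongly correlated (see also [3, Section 3]). Huang and Wu [5] note that the rank-1 approximation can be poor and, following Ding, Ng, and Wei [2], develop sparse alternatives. Most other theory, such as [3, 7], concerns uniqueness and computation of $\mathbf x$ itself. We know of no earlier sharp bound on the distance from $\mathbf x$ to $\boldsymbol\mu$, and of no lower bound on the number of products needed to approximate $\boldsymbol\mu$.

Both questions are governed by one decreasing function $\delta$ on $[0,1]$, defined for every order in Section 2. For second-order chains ($m=3$) it is
$$\delta(\theta)=\frac{\alpha^2\,(1-(1-\alpha)\theta)}{1-\alpha+\alpha^2\,(1-(1-\alpha)\theta)}. \tag{1.1}$$
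We show that every multilinear PageRank vector is within total variation distance $\delta\bigl((1-\alpha)\|\mathbf v\|_2^2\bigr)$ of $\boldsymbol\mu$, whether or not it is unique. As $n\to\infty$, this bound is sharp uniformly in $\mathbf v$ (Theorem 3.2).

Next, let $h_k$ be the sum of the $k$ largest entries of $\mathbf v$, and fix $m$, $\alpha$, and $\varepsilon>0$. We give an algorithm with error at most $\delta(h_k)+\varepsilon$ that uses $O(k^{m-2})$ products (Theorem 4.1). Our main result is a converse. There is a constant $C$ such that every algorithm that sees the tensor only through $q\le n/C^2$ products has worst-case error at least $\delta(h_{Cq})-\varepsilon$ (Theorem 5.1). The algorithm may be randomized and adaptive, and may use exact arithmetic and unlimited memory. Allowing transposed products weakens the bound on $q$ by only a logarithmic factor.

For $m=3$, these bounds match for every $\mathbf v$, up to $\varepsilon$ and a constant factor in $q$. For every $m$, they give the exact limiting error for uniform and for single-seed teleportation (Corollary 5.4). In the uniform case multilinear PageRank is asymptotically optimal among methods that use $o(n)$ products. In the single-seed case it is strictly suboptimal. Table 1 gives some values.

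| $\alpha$ | Uniform: multilinear and optimal, $\delta(0)$ | One seed: multilinear, $\delta(1-\alpha)$ | One seed: optimal, $\delta(1)$ |
|---|---|---|---|
| 0.10 | 0.0110 | 0.0021 | 0.0011 |
| 0.25 | 0.0769 | 0.0352 | 0.0204 |
| 0.50 | 0.3333 | 0.2727 | 0.2000 |
| 0.85 | 0.8281 | 0.8248 | 0.8037 |

*Table 1. Limiting worst-case errors for second-order chains. "Optimal" refers to algorithms that use $o(n)$ products.*

## 2. Background

### 2.1. Notation

Throughout, $m\ge3$ and $0<\alpha<1$ are fixed, and $r=m-1$ is the length of the memory. We write $[N]=\{1,\dots,N\}$, $\mathbf e_j$ for a unit vector, and $\mathbf e$ for the all-ones vector. Inequalities between vectors are entrywise. The total variation distance between stochastic vectors is
$$\operatorname{tv}(\mathbf x,\mathbf y)=\tfrac12\|\mathbf x-\mathbf y\|_1=1-\sum_i\min(x_i,y_i).$$

We number the states so that $v_1\ge\dots\ge v_n$, and set $h_k=v_1+\dots+v_k$. The *mass* of a set of states is its probability under $\mathbf v$. The last $M$ states have mass at most $M/n$. Any set of states beyond the first $N$ can be split into $N$ *bins* of mass at most $2/N$. Indeed, each such state has mass at most $1/N$, and we can always add it to a bin of mass at most $1/N$.

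### 2.2. Higher-order and multilinear PageRank

The entry $P(i,j_1,\dots,j_r)$ of a stochastic tensor $\mathbf P$ is the probability of moving to $i$ from the *window* $(j_1,\dots,j_r)$, where $j_1$ is the most recent state. The higher-order PageRank chain has transition probabilities $\alpha P(i,j_1,\dots,j_r)+(1-\alpha)v_i$. It has a unique stationary distribution on windows [4], and $\boldsymbol\mu$ denotes the marginal of one state.

A *product* is an evaluation of
$$\mathbf P(\mathbf y_1,\dots,\mathbf y_r)_i=\sum_{j_1,\dots,j_r}P(i,j_1,\dots,j_r)\,y_1(j_1)\cdots y_r(j_r)$$
at arbitrary real vectors. A *multilinear PageRank vector* is a stochastic solution of $\mathbf x=\alpha\mathbf P(\mathbf x,\dots,\mathbf x)+(1-\alpha)\mathbf v$. One always exists, by Brouwer's theorem.

### 2.3. Algorithms based on a fast operator

An *algorithm* knows $n,m,\alpha,\mathbf v$, learns about $\mathbf P$ only through products, and returns a stochastic vector. Each request, and the output, may be any measurable function of the earlier answers and of a random seed. A *transposed product* contracts the first index and all but one of the others with vectors. We allow these only where we say so.

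The operator assumed in [4] has equal arguments. Allowing distinct arguments strengthens our lower bounds, and we need them in Section 4. The operators built from sparse data in [4] accept distinct arguments at the same cost.

### 2.4. The history of the surfer

We construct the stationary surfer by looking backward in time, as in coupling from the past [8]. Independently, each integer time $t$ is a *move* with probability $\alpha$, and is otherwise a *jump* with a destination drawn from $\mathbf v$. At a jump, the state $S_t$ is the destination. A move *reads* the times $t-1,\dots,t-r$ and draws $S_t$ from $P(\cdot,S_{t-1},\dots,S_{t-r})$ with fresh randomness. After $r$ consecutive jumps nothing earlier matters, and such runs occur arbitrarily far in the past. This defines a stationary process, so $S_0$ has distribution $\boldsymbol\mu$.

Time $0$ is *active*, and so is every time read by an active move. The active times form an interval, whose length we call $\Lambda$. No active time precedes a run of $r$ jumps at nonpositive times. Considering disjoint blocks of length $r$ gives
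$$\mathbb E\Lambda\le\kappa:=r(1-\alpha)^{-r}.$$
Whether $t$ is active depends only on times after $t$. Hence, if each event $E_t$ depends only on times up to $t$ and has probability at most $p$, then
$$\Pr(E_t\text{ occurs for some active }t)\le\kappa p. \tag{2.1}$$
In particular, by coupling the destinations, replacing $\mathbf v$ with $\mathbf v'$ moves $\boldsymbol\mu$ by at most $\kappa\operatorname{tv}(\mathbf v,\mathbf v')$.

The *pattern* records which active times are moves and which are jumps. The *history* is the pattern together with the destinations of the active jumps. A time is *shared* if at least two active moves read it. A pattern or history is *simple* if no move is shared.

**Definition 2.1.** Let $D$ be the number of shared jumps. For $0\le\theta\le1$, with $0^0=1$, set
$$\delta(\theta)=1-\mathbb E\bigl[\theta^D\,\mathbf 1\{\text{the pattern is simple}\}\bigr].$$

Some simple patterns have $D\ge1$, so $\delta$ is strictly decreasing. Since $D\le\Lambda$, it is $\kappa$-Lipschitz.

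**Lemma 2.2.** *For every $m$,*
$$\delta(0)=\frac{\alpha-\alpha(1-\alpha)^{m-2}}{1-\alpha(1-\alpha)^{m-2}}.$$
*For $m=3$, the function $\delta$ is given by (1.1).*

*Proof.* Write $g=1-\delta(\theta)$. No time is shared exactly when consecutive active moves are always $r$ apart. So for $\theta=0$, either time $0$ is a jump, or it is a move preceded by $r-1$ jumps and the same condition restarts at time $-r$. This gives $g=1-\alpha+\alpha(1-\alpha)^{r-1}g$.

For $r=2$, a simple pattern begins in one of three ways. Time $0$ may be a jump. It may be a move preceded by a jump, and the pattern restarts at $-2$. Or times $0$ and $-1$ may both be moves, in which case $-2$ must be a shared jump and the pattern restarts at $-3$. Thus $g=1-\alpha+\alpha(1-\alpha)g+\alpha^2(1-\alpha)\theta g$. ∎

**Lemma 2.3.** *Let $t_1<\dots<t_\ell=0$ be the moves of a simple pattern. For $i>1$, the move $t_i$ reads $t_{i-1}$ and no other move. Each shared jump is read by exactly two of these moves, and they are consecutive in the list.*

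*Proof.* If a move reads a time, so does every move between the two. Some later active move reads $t_{i-1}$, so $t_i$ does. No other active move reads $t_{i-1}$, because the pattern is simple. If $t_i<t_j$ read the same jump, then $t_j$ reads $t_i$, and so $j=i+1$. ∎

## 3. The error of multilinear PageRank

Multilinear PageRank treats the states in a window as independent. The following example shows what this can cost.

**Example 3.1.** Let $m=3$. The states are $F=[N]$, a copy $F'=\{1',\dots,N'\}$, and two answers, *yes* and *no*. Let $\mathbf v$ be uniform on $F$. From the window $(j,k)$, the chain moves as follows.

- If $j$ or $k$ is an answer, it repeats the more recent answer.
- Otherwise, if $j\in F$, it moves to $j'$.
- Otherwise $j=i'$ for some $i$. It moves to *yes* if $k=i$, and to *no* if not.

For the true surfer, $i'$ always follows $i$, so $\mu(\textit{no})=0$. Both $\boldsymbol\mu$ and any multilinear PageRank vector $\mathbf x$ give $F$ probability $1-\alpha$. Both give $F\cup F'$ the probability $g$ that solves $g=1-\alpha+\alpha(1-\alpha)g$. So both give the answers probability $\delta(0)$.

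Under $\mathbf x$, however, a newly created answer is *yes* with probability at most $1/N$, and repetition treats the two answers alike. Hence $x(\textit{no})\ge(1-1/N)\,\delta(0)$. With $\alpha=0.85$ and $N=100$, multilinear PageRank gives a score above $0.81$ to a state that the stationary surfer never visits.

In the rest of this section we prove the following result.

**Theorem 3.2.** *Let $\theta=(1-\alpha)\|\mathbf v\|_2^2$.*

*(a) For every stochastic tensor, every multilinear PageRank vector satisfies $\operatorname{tv}(\mathbf x,\boldsymbol\mu)\le\delta(\theta)$.*

*(b) For every $\varepsilon>0$ there is an $n_0=n_0(m,\alpha,\varepsilon)$ with the following property. For every $n\ge n_0$ and every stochastic $\mathbf v\in\mathbb R^n$, some stochastic tensor has exactly one multilinear PageRank vector, and it satisfies $\operatorname{tv}(\mathbf x,\boldsymbol\mu)\ge\delta(\theta)-\varepsilon$.*

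### 3.1. The upper bound

A *tree* is a finite ordered tree whose internal nodes have $r$ children and whose leaves are labeled by states. For a single leaf $j$, set $\mathbf p_\tau=\mathbf e_j$ and $w(\tau)=(1-\alpha)v_j$. For a tree whose root has subtrees $\tau_1,\dots,\tau_r$, set
$$\mathbf p_\tau=\mathbf P(\mathbf p_{\tau_1},\dots,\mathbf p_{\tau_r}),\qquad w(\tau)=\alpha\,w(\tau_1)\cdots w(\tau_r).$$
The next lemma is standard. Its sum is the minimal solution studied by Meini and Poloni [7], written as an expansion of Wild's type [10].

**Lemma 3.3.** *Every multilinear PageRank vector satisfies $\mathbf x\ge\sum_\tau w(\tau)\mathbf p_\tau$.*

*Proof.* Let $\mathbf z_L$ be the sum over trees of height at most $L$. Then $\mathbf z_0=(1-\alpha)\mathbf v\le\mathbf x$ and $\mathbf z_{L+1}=\alpha\mathbf P(\mathbf z_L,\dots,\mathbf z_L)+(1-\alpha)\mathbf v$. By induction, $\mathbf z_L\le\mathbf x$. ∎

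A history $\omega$ *unfolds* into a tree $\tau(\omega)$ whose root belongs to time $0$. A node belonging to a jump is a leaf, labeled by the destination. A node belonging to a move at time $t$ has children belonging to $t-1,\dots,t-r$. The position of a node determines its time, and every active time appears. So distinct histories give distinct trees, and distinct patterns give trees of distinct shapes.

*Proof of Theorem 3.2(a).* Let $\omega$ be a simple history. By Lemma 2.3, once $\omega$ is given, the only random input to a move is the outcome of the previous move. By induction along the moves, the conditional distribution of $S_0$ is $\mathbf p_{\tau(\omega)}$.

The same lemma shows that each shared jump appears twice in $\tau(\omega)$, and every other active time appears once. If $j_1,\dots,j_D$ are the destinations of the shared jumps, then
$$w(\tau(\omega))=\Pr(\omega)\prod_{i=1}^D(1-\alpha)v_{j_i}\le\Pr(\omega). \tag{3.1}$$
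Put $\mathbf z=\sum_{\omega\text{ simple}}w(\tau(\omega))\,\mathbf p_{\tau(\omega)}$. Then $\mathbf z\le\boldsymbol\mu$ by (3.1), and $\mathbf z\le\mathbf x$ by Lemma 3.3. Summing (3.1) over the destinations for one pattern gives the probability of that pattern times $\theta^D$. Hence $\mathbf e^T\mathbf z=1-\delta(\theta)$, and $\operatorname{tv}(\mathbf x,\boldsymbol\mu)\le1-\mathbf e^T\mathbf z=\delta(\theta)$. ∎

### 3.2. A tensor that records its history

*Proof of Theorem 3.2(b).* Fix integers $N$ and $L$. A *record* is either the symbol $*$ or an ordered $r$-ary tree of height between $1$ and $L$, with leaves labeled from $[2N]$ and internal nodes tagged from $[N]$. The number $M$ of records does not depend on $n$.

For $n\ge M+N$, identify the records with the last $M$ states. Divide the other states into $2N$ classes: the first $N$ states as singletons, and $N$ bins of mass at most $2/N$. We regard each of these states as a leaf labeled by its class.

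From the window $(j_1,\dots,j_r)$, the chain draws a uniform tag and moves to the tree with that root tag and with subtrees $j_1,\dots,j_r$. If some $j_l$ is $*$, or the new tree is too high, it moves to $*$ instead.

Moves produce only records, so $x_j=\mu_j=(1-\alpha)v_j$ at all other states. For a record $\tau$ with subtrees $\tau_1,\dots,\tau_r$,
$$x(\tau)=(1-\alpha)v_\tau+\frac{\alpha}{N}\,x(\tau_1)\cdots x(\tau_r), \tag{3.2}$$
where the value at a leaf means the total over its class. This determines $x(\tau)$ by induction on the height, and normalization determines $x(*)$. So $\mathbf x$ is unique.

Merging each class into one state does not change $\operatorname{tv}(\mathbf x,\boldsymbol\mu)$. By (3.2) and (2.1), this distance is a continuous function of the merged teleportation vector, which lies in a compact simplex independent of $n$. The records have mass at most $M/n$. We may therefore delete this mass and renormalize, at a cost that is $o(1)$ as $n\to\infty$, uniformly in $\mathbf v$.

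Let $\mathbf v'$ be the resulting vector of class masses, and put $\theta'=(1-\alpha)\|\mathbf v'\|_2^2$. The squared masses of the bins sum to at most $2/N$, so $|\theta'-\theta|\le2/N+o(1)$. Equation (3.2) now says that a tree with $\ell$ internal nodes has $x(\tau)=w(\tau)N^{-\ell}$, with $w$ computed from $\mathbf v'$.

Let $A$ be the set of trees of height at most $L$ that have the shape of an unfolded pattern, and in which all nodes belonging to the same time carry the same label or tag. If $\Lambda\le L$, then $S_0\in A$. Hence $\mu(A)\ge1-\kappa/L$.

By (3.1), a simple pattern contributes to $x(A)$ at most its probability times $(\theta')^D$. In any other pattern some move appears twice, and its tags must agree. So $A$ contains at most a fraction $1/N$ of the $\mathbf x$-probability of that shape. The shapes are distinct, and therefore $x(A)\le1-\delta(\theta')+1/N$. Altogether,
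$$\operatorname{tv}(\mathbf x,\boldsymbol\mu)\ge\delta(\theta)-\frac{2\kappa+1}{N}-\frac\kappa L-o(1).$$
Choose $N$ and $L$ large, and then $n$. ∎

## 4. An algorithm with a better guarantee

By (3.1), multilinear PageRank pays for the probability of a shared jump twice. We can avoid this by enumerating the likely destinations.

**Theorem 4.1.** *For every $\varepsilon>0$ there is a constant $C=C(m,\alpha,\varepsilon)$ such that, for all $n$, $\mathbf v$, and $1\le k\le n$, a deterministic algorithm uses at most $Ck^{m-2}$ products and returns $\mathbf y$ with $\operatorname{tv}(\mathbf y,\boldsymbol\mu)\le\delta(h_k)+\varepsilon$ for every stochastic tensor.*

*Proof.* Let $L=\lceil\kappa/\varepsilon\rceil$. Let $\mathbf z$ be the sum of $\Pr(\omega)\mathbf p_{\tau(\omega)}$ over the simple histories with $\Lambda\le L$ whose shared jumps all land in $[k]$. Then $\mathbf z\le\boldsymbol\mu$ and $\mathbf e^T\mathbf z\ge1-\delta(h_k)-\varepsilon$. The vector $\mathbf y=\mathbf z/\mathbf e^T\mathbf z$ satisfies $\mathbf y\ge\mathbf z$, so it has the stated error.

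To compute $\mathbf z$, we treat each of the at most $2^L$ patterns separately. The pattern without moves contributes $(1-\alpha)\mathbf v$. Consider one with moves $t_1<\dots<t_\ell$. For each assignment $\lambda$ of destinations in $[k]$ to the jumps shared by $t_i$ and $t_{i+1}$, compute
$$\mathbf y_i(\lambda)=\sum_{\lambda'}\Pr(\lambda')\,\mathbf P(\mathbf u_1,\dots,\mathbf u_r).$$
Here $\lambda'$ ranges over the assignments in $[k]$ to the jumps shared by $t_{i-1}$ and $t_i$; assignments are empty where there are no such jumps. The argument $\mathbf u_l$ is

- $\mathbf y_{i-1}(\lambda')$ if time $t_i-l$ is the previous move;
- the unit vector of the assigned destination if it is a shared jump;
- $\mathbf v$ otherwise.

By Lemma 2.3 and multilinearity, the pattern contributes its probability times $\mathbf y_\ell$. Each move reads at most $r-1$ shared jumps, so it costs at most $k^{r-1}$ products. ∎

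**Remark 4.2.** For $m=3$ no truncation is needed. The three cases in the proof of Lemma 2.2 show that the untruncated sum solves the linear system
$$\mathbf z=(1-\alpha)\mathbf v+\alpha(1-\alpha)\,\mathbf P(\mathbf v,\mathbf z)+\alpha^2(1-\alpha)\sum_{j=1}^kv_j\,\mathbf P\bigl(\mathbf P(\mathbf e_j,\mathbf z),\mathbf e_j\bigr).$$
The linear part is $\beta\mathbf Q\mathbf z$, where $\mathbf Q$ is column stochastic and $\beta=\alpha(1-\alpha)(1+\alpha h_k)<1/2$. Thus $\mathbf y=\mathbf z/\mathbf e^T\mathbf z$ is the ordinary PageRank vector of the problem $(\beta,\mathbf Q,\mathbf v)$. It is unique for every $\alpha$, each Richardson step costs $2k+1$ products, and its error is at most $\delta(h_k)$. Since $h_1>(1-\alpha)\|\mathbf v\|_2^2$, the choice $k=1$ already improves on the bound of Theorem 3.2(a).

## 5. A lower bound for all algorithms

We now show that an algorithm with few products learns almost nothing about the histories in which a move, or a jump to an unlikely state, is shared.

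**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there is a $c=c(m,\alpha,\varepsilon)>0$ such that the following holds for every $n$, every stochastic $\mathbf v\in\mathbb R^n$, and every integer $N$ with $1/c\le N\le cn$. Suppose that an algorithm uses either*

*(a) at most $cN$ products, or*

*(b) at most $cN/\log N$ products and transposed products.*

*Then there is a stochastic tensor on which, with probability at least $1-\varepsilon$, its output satisfies*
$$\operatorname{tv}(\mathbf y,\boldsymbol\mu)\ge\delta(h_N)-\varepsilon .$$

We first build tensors for which a better output must reveal part of a long secret. We then show that few products cannot reveal it.

### 5.1. A tensor that hides a secret

Let $\eta=\varepsilon/(3\kappa+1)$ and $K=\lceil6/\eta^2\rceil$. The *secret* is a vector $s\in[K]^N$. We use four sets of states.

- $H$ consists of the first $N$ states.
- $I$ and $O$ are disjoint copies of $[N]\times[K]$ that occupy the last $2NK$ states.
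- $F$ consists of the remaining states, split into $N$ bins of mass at most $2/N$.

For small $c$ these sets are disjoint, and $I\cup O$ has mass at most $\eta$. The *label* of a state in $F$ is the number of its bin. The label of $(i,a)\in I$ is $i$.

The chain scans its window from the most recent entry to the oldest and applies the first rule that fits.

1. If the window has an entry in $O$, move to the first such entry.
2. If the window has an entry in $I$, and the first one, $(i,a)$, is followed somewhere by an entry outside $H$, let $j$ be the label of the first such following entry. Move to a state of $O$, as specified below.
3. Let $j$ be the label of the first entry outside $H$, or draw $j$ uniformly from $[N]$ if there is none. Move to a state of $I$, as specified below.

The two parts of the theorem use different specifications.

*Tensor (a)* depends on stochastic vectors $\mathbf b_j\in\mathbb R^K$ with $b_j(s_j)\ge1-\eta$. Rule 3 moves to $(i,a)$, where $i$ is uniform on $[N]$ and $a$ is drawn independently from $\mathbf b_j$. Rule 2 moves to $(j,a)$.

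*Tensor (b)* depends on stochastic vectors $\mathbf b_{ij}\in\mathbb R^K$ with $b_{jj}(s_j)\ge1-\eta$. Rule 3 moves to $(j,1)$. Rule 2 moves to $(j,a')$, where $a'$ is drawn from $\mathbf b_{ij}$.

A stochastic vector $\mathbf y$ *guesses* $s$ if, for at least $\eta N$ labels $j$, it gives the state $(j,s_j)\in O$ probability greater than $\eta/N$.

**Lemma 5.2.** *For either tensor, if $\mathbf y$ does not guess $s$, then $\operatorname{tv}(\mathbf y,\boldsymbol\mu)\ge\delta(h_N)-\varepsilon$.*

*Proof.* Call a time *faulty* if it is a jump into $I\cup O$, or a move that draws from some $\mathbf b_j$ or $\mathbf b_{jj}$ and does not obtain $s_j$. Each time is faulty with probability at most $\eta$. By (2.1), the event $G$ that no active time is faulty has probability at least $1-\kappa\eta$. On $G$, active jumps have states in $H\cup F$, and active moves have states in $I\cup O$. We establish three facts.

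First, suppose that $G$ holds and that some shared time $u$ is not a jump into $H$. Let $t'<t$ be active moves that read $u$. The window of $t$ contains $S_{t'}\in I\cup O$ and, further back, $S_u\notin H$. So rule 1 or rule 2 applies, and $S_t\in O$. Every active time before $0$ is read by a later active move, so rule 1 gives $S_0\in O$. By Definition 2.1, a shared time of this kind exists with probability $\delta(h_N)$. Hence
$$\Pr(G,\ S_0\in O)\ge\delta(h_N)-\kappa\eta .$$

Second, on $G$, a state $S_0\in O$ has the form $(j,s_j)$. It is a copy of a state created by rule 2 at an active time. That rule used an entry $S_{t'}\in I$ and the label $j$ of the latest state outside $H$ before time $t'$. This state also lies in the window of $t'$, so rule 3 created $S_{t'}$ with the same $j$. For tensor (a), the second coordinate was therefore drawn from $\mathbf b_j$. For tensor (b), we have $S_{t'}=(j,1)$, and the second coordinate was drawn from $\mathbf b_{jj}$. In both cases it equals $s_j$.

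Third, say that a time *issues* the label $j$ if it is a jump into bin $j$, or a move that obtains $j$ from a uniform draw. A move makes at most two uniform draws, so each time issues $j$ with probability at most $2/N$. On $G$, every label of an active state was issued at an active time, because labels are otherwise only copied.

Put $p_j=\Pr(G,\ S_0=(j,s_j)\in O)$. The three facts and (2.1) give
$$\sum_jp_j\ge\delta(h_N)-\kappa\eta,\qquad p_j\le\frac{2\kappa}N,\qquad p_j\le\mu(j,s_j).$$
Fewer than $\eta N$ labels have $y(j,s_j)>\eta/N$. Summing $\mu(j,s_j)-y(j,s_j)$ over the other labels yields
$$\operatorname{tv}(\mathbf y,\boldsymbol\mu)\ge\delta(h_N)-\kappa\eta-2\kappa\eta-\eta=\delta(h_N)-\varepsilon. \qquad ∎$$

**Lemma 5.3.** *A fixed stochastic vector guesses at most a fraction $e^{-\eta N/2}$ of the secrets.*

*Proof.* Let $k_j$ be the number of symbols $a$ for which $(j,a)\in O$ has $y(j,a)>\eta/N$. Then $\sum_jk_j\le N/\eta$. For uniform $s$, let $Z$ count the labels with $y(j,s_j)>\eta/N$. We have
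$$\mathbb E\,2^Z=\prod_j(1+k_j/K)\le e^{N/(\eta K)}\le e^{\eta N/6}.$$
Markov's inequality gives $\Pr(Z\ge\eta N)\le e^{(1/6-\log2)\eta N}\le e^{-\eta N/2}$. ∎

In each part below, we draw $s$ uniformly and then draw a tensor. We show that the tensor meets its specification with probability at least $1-\eta$, and that the output guesses $s$ with probability at most $\eta$. By averaging, there is then one valid tensor on which the output fails to guess the secret with probability at least $1-2\eta\ge1-\varepsilon$. Lemma 5.2 completes the proof. In bounding the probability of a guess, we may fix the random seed and assume that the algorithm is deterministic.

### 5.2. Ordinary products

One exact real number can encode an entire discrete secret. We prevent this by adding continuous noise, and we then bound a volume.

*Proof of Theorem 5.1(a).* Let $\sigma=\eta/K$. For $a<K$, set
$$b_j(a)=(1-\eta)\mathbf 1\{s_j=a\}+\xi_{ja},$$
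where the $\xi_{ja}$ are independent and uniform on $[0,\sigma]$. Let $b_j(K)$ complete the sum to $1$. These vectors always meet the specification. Collect the entries with $a<K$ into $\mathbf z\in\mathbb R^d$, where $d=N(K-1)$. Then $\|\mathbf z\|_2\le\sqrt N$, and given $s$, the vector $\mathbf z$ is uniform on a cube of side $\sigma$.

Only rule 3 depends on $\mathbf z$. Its contribution to a product at the state $(i,a)$ is $N^{-1}\sum_j\beta_jb_j(a)$, where the coefficients $\beta_j$ depend only on the arguments of the product. So each product is determined by $K-1$ linear measurements of $\mathbf z$.

Put $p=\lfloor cNK\rfloor$, so that $1\le p\le d$ for small $c$. By Gram–Schmidt, and by adding measurements if necessary, we may assume that the algorithm makes exactly $p$ adaptive measurements along orthonormal vectors. The list of responses $\boldsymbol\rho\in\mathbb R^p$ determines these vectors and the output. By Bessel's inequality, $\|\boldsymbol\rho\|_2\le\sqrt N$.

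We claim that, given $s$, the vector $\boldsymbol\rho$ has a density $f_s$ with
$$f_s\le\sigma^{-p}\binom dp^{1/2}. \tag{5.1}$$
To see this, change coordinates in $p$ steps. Step $k$ keeps the first $k-1$ coordinates, which are the responses so far. It applies to the others an orthogonal map, depending only on those responses, that makes the next response the $k$th coordinate. Each step preserves Lebesgue measure, by Fubini's theorem.

It follows that $f_s(\boldsymbol\rho)$ is $\sigma^{-d}$ times the $(d-p)$-dimensional volume of the section of the cube by the affine subspace consistent with $\boldsymbol\rho$. By the Cauchy–Binet formula, the square of this volume is the sum of the squared volumes of its projections on the $\binom dp$ coordinate subspaces of dimension $d-p$. Each projection has volume at most $\sigma^{d-p}$, which proves (5.1).

The ball of radius $\sqrt N$ in $\mathbb R^p$ has volume at most $(2\pi eN/p)^{p/2}$. Using $\binom dp\le(ed/p)^p$, and applying Lemma 5.3 for each $\boldsymbol\rho$, we get
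$$\Pr(\mathbf y\text{ guesses }s)=\int K^{-N}\sum_sf_s(\boldsymbol\rho)\,\mathbf 1\{\mathbf y(\boldsymbol\rho)\text{ guesses }s\}\,d\boldsymbol\rho\le\Bigl(\frac{C_0N}p\Bigr)^pe^{-\eta N/2},$$
where $C_0=e\sqrt{2\pi K}/\sigma$. Since $p/N\le cK$, the first factor is at most $e^{\eta N/4}$ for small $c$. Since $N\ge1/c$, the whole bound is then at most $\eta$ for small $c$. ∎

### 5.3. Transposed products

A few transposed products would expose all the vectors $\mathbf b_j$. Tensor (b) instead places the secret on the diagonals of noisy matrices. We bound the information gained about a signal planted in Gaussian noise, an approach used for matrix–vector lower bounds by Simchowitz, El Alaoui, and Recht [9]. Related lower bounds for estimating a diagonal are due to Amsel et al. [1].

*Proof of Theorem 5.1(b).* Let $\sigma=\eta/(3K^2\sqrt{\log N})$. For $a<K$, define the $N\times N$ matrices
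$$\mathbf B_a=\frac\eta K\,\mathbf e\mathbf e^T+\boldsymbol\Delta_a+\sigma\mathbf G_a,\qquad\boldsymbol\Delta_a=(1-\eta)\operatorname{diag}\bigl(\mathbf 1\{s_j=a\}\bigr)_{j\in[N]},$$
where the $\mathbf G_a$ have independent standard normal entries. Set $b_{ij}(a)=B_a(i,j)$, and let $b_{ij}(K)$ complete the sum to $1$.

The specification holds whenever every entry of every $\sigma\mathbf G_a$ has magnitude at most $\eta/K^2$. This fails with probability at most $2KN^{2-9/2}\le\eta$. We extend the algorithm arbitrarily, with the same budget, to tensors that are not stochastic.

Only rule 2 depends on the matrices. Its output distribution is
$$\mathbf e_{(j,K)}+\sum_{a<K}B_a(i,j)\bigl(\mathbf e_{(j,a)}-\mathbf e_{(j,K)}\bigr).$$
Fix the positions $l<l'$ of the two entries that this rule uses. The corresponding windows form a Cartesian product: the entries lie in $H\cup F$ before position $l$, in $I$ at $l$, in $H$ between $l$ and $l'$, in $F\cup I$ at $l'$, and outside $O$ after $l'$.

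Consequently, the contraction of $\mathbf P$ with vectors $\mathbf y_0,\mathbf y_1,\dots,\mathbf y_r$ in all $m$ indices is a known quantity plus one term for each triple $(a,l,l')$. That term is $\mathbf u^T\mathbf B_a\mathbf w$ times known linear functionals of the remaining arguments. Here $\mathbf u$ is a known linear function of $\mathbf y_l$, and $\mathbf w$ is a known bilinear function of $\mathbf y_0$ and $\mathbf y_{l'}$. Whichever index is left free, the term can be computed with one multiplication by $\mathbf B_a$ or $\mathbf B_a^T$. So we can simulate the algorithm with at most $p=r^2KcN/\log N$ such multiplications.

We compare the distribution of their answers under the secret $s$ with the reference distribution in which every $\boldsymbol\Delta_a$ is zero. Split each multiplication into scalar measurements, orthonormalize them in order, and discard the redundant ones. Given the past, a new measurement along a unit direction $\boldsymbol\Phi$ of $\mathbf B_a$ is normal with variance $\sigma^2$ under both distributions. The two means differ by $\langle\boldsymbol\Phi,\boldsymbol\Delta_a\rangle$. By the chain rule, the Kullback–Leibler divergence from the reference is
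$$\frac1{2\sigma^2}\,\mathbb E\sum_{a<K}\|\widehat{\boldsymbol\Delta}_a\|_F^2,$$
where $\widehat{\boldsymbol\Delta}_a$ is the orthogonal projection of $\boldsymbol\Delta_a$ on the span of the measurements of $\mathbf B_a$.

Let $U$ and $W$ be the spans of the vectors multiplied by $\mathbf B_a$ and by $\mathbf B_a^T$, and let $\boldsymbol\Pi$ denote orthogonal projectors. Then
$$\widehat{\boldsymbol\Delta}_a=\boldsymbol\Delta_a\boldsymbol\Pi_U+\boldsymbol\Pi_W\boldsymbol\Delta_a\boldsymbol\Pi_{U^\perp}.$$
The two summands are orthogonal and $\|\boldsymbol\Delta_a\|_2\le1$, so $\|\widehat{\boldsymbol\Delta}_a\|_F^2\le\dim U+\dim W$. The divergence is therefore at most $p/(2\sigma^2)$ for every $s$. The same bound holds for the joint distribution of $s$ and the answers.

Under the reference distribution the output is independent of $s$. By Lemma 5.3, it then guesses $s$ with probability at most $e^{-\eta N/2}$. For any event $E$, the data-processing inequality gives $\mathrm{KL}(\nu\|\nu_0)\ge\nu(E)\log(1/\nu_0(E))-\log2$. Thus
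$$\Pr(\mathbf y\text{ guesses }s)\le\frac{p/\sigma^2+2\log2}{\eta N}\le\frac{9r^2K^5c}{\eta^3}+\frac{2c}\eta,$$
which is at most $\eta$ for small $c$. ∎

### 5.4. The best possible error

Let $\operatorname{opt}(q,\mathbf v)$ be the infimum of $\sup_{\mathbf P}\mathbb E\operatorname{tv}(\mathbf y,\boldsymbol\mu)$ over algorithms with at most $q$ products. Let $\operatorname{ml}(\mathbf v)$ be the supremum of $\operatorname{tv}(\mathbf x,\boldsymbol\mu)$ over stochastic tensors and their multilinear PageRank vectors.

**Corollary 5.4.** *Fix $m$ and $\alpha$. In (i) and (ii), let $n\to\infty$ with $q\to\infty$ and $q=o(n)$.*

*(i) For $\mathbf v=\mathbf e/n$, both $\operatorname{opt}(q,\mathbf v)$ and $\operatorname{ml}(\mathbf v)$ tend to $\delta(0)$.*

*(ii) For $\mathbf v=\mathbf e_1$, we have $\operatorname{opt}(q,\mathbf v)\to\delta(1)$, while $\operatorname{ml}(\mathbf v)\to\delta(1-\alpha)>\delta(1)$.*

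*(iii) If $q/n\to\infty$, then $\operatorname{opt}(q,\mathbf v)\to0$ uniformly in $\mathbf v$.*

*(iv) For $m=3$ and every $\varepsilon>0$, there is an integer $C=C(\alpha,\varepsilon)$ such that, for all $\mathbf v$ and all $C\le q\le n/C^2$,*
$$\delta(h_{Cq})-\varepsilon\le\operatorname{opt}(q,\mathbf v)\le\delta(h_{\lfloor q/C\rfloor})+\varepsilon .$$

*Parts (i) and (ii) remain true with transposed products allowed, provided $q=o(n/\log n)$.*

*Proof.* The limits of $\operatorname{ml}$ follow from Theorem 3.2. The upper bounds on $\operatorname{opt}$ in (i), (ii), and (iv) follow from Theorem 4.1.

For the lower bounds in (i) and (ii), apply Theorem 5.1 with $N=\lfloor\min(c,\varepsilon)n\rfloor$. The expected error is at least $\delta(h_N)-2\varepsilon$, where $h_N\le\varepsilon$ in case (i) and $h_N=1$ in case (ii). Now let $\varepsilon\to0$. For (iv), apply the theorem with $\varepsilon/2$ and $N=Cq$, where $C\ge1/c$.

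For (iii), we sample. Draw a history. If $\Lambda\le L$, simulate $S_0$ with at most $L$ products at unit vectors; otherwise, report state $1$. The empirical distribution of $T$ independent samples costs at most $LT$ products. By the Cauchy–Schwarz inequality, its expected error is at most $\kappa/L+\frac12\sqrt{n/T}$. ∎

## 6. Discussion

For uniform teleportation, our results support the choice made in [4] and also show its limits. When $\alpha<1/(m-1)$, a bounded number of fixed-point steps gives essentially the best worst-case error that $o(n)$ products can give. That error is nevertheless large. For second-order chains it approaches $1/3$ at the uniqueness threshold and exceeds $0.82$ at $\alpha=0.85$. It occurs on problems with a unique solution, so neither stronger uniqueness conditions that cover these problems nor better solvers will remove it. Our lower bounds also apply to stochastic approximations of the full stationary tensor, because taking a marginal cannot increase total variation distance.

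These are worst-case statements, and they are consistent with the good agreement seen in experiments such as [11]. Theorem 5.1 counts products. It does not constrain methods that inspect the entries of a sparse tensor, such as those of [2, 5], or that can sample a transition for much less than the cost of a product.

Two gaps remain. For $m\ge4$ and a general teleportation vector, Theorem 4.1 spends about $k^{m-2}$ products where Theorem 5.1 requires only about $k$. We also do not know whether the logarithmic factor for transposed products is necessary.
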